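\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\id}[1]{\mathbf{1}\{#1\}}
\newcommand{\EmErr}{\mathrm{EmErr}}
\newcommand{\ExErr}{\mathrm{ExErr}}
\newcommand{\CondErr}{\mathrm{CondErr}}

\title{A Short Proof of the Noise Robustness of\\ Online Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

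\begin{document}
\maketitle

\begin{abstract}
Online conformal prediction tunes a threshold on a data stream so that prediction sets miss the true label at a prescribed rate. Xi, Liu, Zeng, Sun and Wei showed that this remains possible under uniform label noise: with their \textit{robust pinball loss}, the empirical and expected coverage errors are $\mathcal{O}(T^{-1/2})$. Their proof works with score distributions and reaches the empirical error by way of the expected one, using two martingales and a union bound. In this work, we give a half-page proof that conditions on the clean label. The update is then driven by a bounded variable whose conditional mean is the mis-coverage indicator itself, and one application of the Azuma--Hoeffding inequality bounds either error, for any learning rates and any data stream. The empirical-error bounds of Xi et al.\ follow exactly as stated, and we obtain a smaller leading constant. Their expected-error bounds follow once two slips in the printed constants are repaired, and counterexamples show that both constants need repair.
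\end{abstract}

\section{Introduction}

A prediction set is useful only if we know how often it misses the truth. \textit{Online conformal prediction} controls this frequency on an arbitrary data stream by raising a threshold after each miss and lowering it after each success \cite{gibbs,feldman,abb}. When the observed labels are noisy, the learner cannot tell which of the two occurred, and the method calibrates to the wrong target \cite{einbinder,xi}.

Xi, Liu, Zeng, Sun and Wei \cite{xi} solve this problem for uniform noise of known rate by running gradient descent on a \textit{robust pinball loss}. Their main theorem consists of four bounds (Propositions 4.2, 4.3, 4.5 and 4.6 there), for the expected and empirical coverage errors under constant and dynamic learning rates. To our knowledge, theirs is the only existing proof. It relates the distributions of the clean and noisy scores, and deduces that the robust and clean gradients agree on average over the data. One martingale then leads from the robust gradients to the expected error, and a second leads from there to the empirical error. The argument rests on an auxiliary proposition and six lemmas.

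In this work, we show that averaging over the data is a detour. The robust update is unbiased for each \emph{fixed} input and clean label, a property familiar from loss correction in supervised learning \cite{natarajan,patrini}. If the analysis reveals the clean label just before the noisy one, the empirical error is itself an expected error, taken with respect to a finer filtration. The four bounds then become one statement. Its proof combines this observation with the usual telescoping argument of \cite{gibbs,feldman,abb}, which \cite{xi} also uses and for which we claim no novelty.

Our contributions are the following:
\begin{itemize}
\item We prove one bound for all coverage errors and all learning rates (Proposition~\ref{prop:main}). The proof needs no score distributions, no second martingale and no union bound. Its only outside tool is the Azuma--Hoeffding inequality.
\item We derive the four bounds of \cite{xi} from it by comparing constants (Propositions~\ref{prop:constant} and \ref{prop:dynamic}). The two empirical bounds hold as printed. For the expected bounds we identify two incorrect constants and give counterexamples (Appendix~\ref{app:additional}).
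\item We show that the same proof recovers the $\mathcal{O}(T^{-1})$ rate when the noise vanishes, which the proof in \cite{xi} does not, and that it applies to any known invertible noise matrix.
\end{itemize}

\section{Preliminary}

\paragraph{Online conformal prediction.}
Examples $(X_t,Y_t)$ with labels in $\Y=\{1,\dots,K\}$ arrive one at a time. They need not be independent or identically distributed. Given a score function $\Sc$ and a threshold $\hat\tau_t$, the learner outputs
\[
\C_t=\{y\in\Y:\Sc(X_t,y)\le\hat\tau_t\}
\]
and then sees a noisy label $\tilde Y_t$. Any randomization in the score is regarded as part of $X_t$. We fix a target error rate $\alpha\in(0,1)$ and learning rates $\eta_t>0$, and we keep the hypotheses of \cite{xi}:

\begin{assumption}\label{ass}
All values of $\Sc$, and the starting threshold $\hat\tau_1$, lie in $[0,1]$.
\end{assumption}

\paragraph{Uniform label noise.}
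In each round, using fresh randomness, the label is replaced by a uniform draw from $\Y$ with a known probability $\epsilon\in[0,1)$. Formally, let
\[
\F_t=\sigma(X_s,Y_s,\tilde Y_s:s<t),\qquad \Hc_t=\F_t\vee\sigma(X_t,Y_t),
\]
so that $\F_t\subset\Hc_t\subset\F_{t+1}$. The noise model is
\begin{equation}\label{eq:noise}
\P\{\tilde Y_t=y\mid\Hc_t\}=(1-\epsilon)\id{y=Y_t}+\epsilon/K .
\end{equation}

\paragraph{Robust pinball loss.}
Write $\rho=\epsilon/(1-\epsilon)$, and let $l(\tau,s)=(\alpha-\id{s>\tau})(\tau-s)$ be the pinball loss. The robust loss of \cite{xi} is $(1+\rho)\,l(\tau,\Sc(X_t,\tilde Y_t))-\frac{\rho}{K}\sum_y l(\tau,\Sc(X_t,y))$, and its gradient step is
\begin{equation}\label{eq:update}
\hat\tau_{t+1}=\hat\tau_t+\eta_t\Big[(1+\rho)\big(\id{\tilde Y_t\notin\C_t}-\alpha\big)-\frac{\rho}{K}\sum_{y=1}^K\big(\id{y\notin\C_t}-\alpha\big)\Big].
\end{equation}

\paragraph{Coverage errors.}
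Let $e_t=\id{Y_t\notin\C_t}$ be the unobserved mis-coverage indicator, and set
\begin{gather*}
\EmErr(T)=\Big|\frac1T\sum_{t=1}^T e_t-\alpha\Big|,\qquad
\ExErr(T)=\Big|\frac1T\sum_{t=1}^T\E[e_t]-\alpha\Big|,\\
\CondErr(T)=\Big|\frac1T\sum_{t=1}^T\E[e_t\mid\F_t]-\alpha\Big|.
\end{gather*}
The first two are the empirical and expected errors as defined in \cite{xi}. The proofs there hold $\hat\tau_t$ fixed when taking expectations, so the expected error they actually treat is $\CondErr$. We cover both readings.

We use the following standard inequality \cite{hoeffding,azuma}, whose proof is recalled in Appendix~\ref{app:lemma}.

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
Let $(\Gc_t)$ be a filtration, and let each $z_t$ be $\Gc_{t+1}$-measurable with values in a fixed interval of length $\ell>0$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Big|\frac1T\sum_{t=1}^T\big(z_t-\E[z_t\mid\Gc_t]\big)\Big|\le\ell\sqrt{\frac{\log(2/\delta)}{2T}}.
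\]
\end{lemma}

\section{Method}

\subsection{One bound for all coverage errors}

Put $m=\max_{t\le T}\eta_t$ and $\eta_0^{-1}=0$, note that $1+2\rho=\frac{1+\epsilon}{1-\epsilon}$, and define
\[
B_T=\begin{cases}
\eta^{-1}+\max\{\alpha,1-\alpha\}+\rho & \text{if }\eta_t\equiv\eta,\\[3pt]
\big(1+(1+2\rho)m\big)\sum_{t=1}^T|\eta_t^{-1}-\eta_{t-1}^{-1}| & \text{otherwise.}
\end{cases}
\]

\begin{proposition}\label{prop:main}
Suppose that Assumption~\ref{ass} and \eqref{eq:noise} hold and that the threshold follows \eqref{eq:update}. Let $T\ge1$ and $\delta\in(0,1)$. Then $\ExErr(T)\le B_T/T$. Moreover, each of $\EmErr(T)$ and $\CondErr(T)$ is, with probability at least $1-\delta$, at most
\[
(1+2\rho)\sqrt{\frac{\log(2/\delta)}{2T}}+\frac{B_T}{T}.
\]
\end{proposition}

\begin{proof}
Let $\tilde e_t=\id{\tilde Y_t\notin\C_t}$, and let $q_t=1-|\C_t|/K$ be the fraction of labels left out. The update \eqref{eq:update} reads
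\[
\hat\tau_{t+1}=\hat\tau_t+\eta_t(z_t-\alpha),\qquad z_t=(1+\rho)\tilde e_t-\rho q_t\in[-\rho,1+\rho].
\]

\emph{Step 1: the average of $z_t$ is close to $\alpha$.}
If $\hat\tau_t\ge1$, then $\C_t=\Y$ and $z_t=0$. If $\hat\tau_t<0$, then $\C_t=\emptyset$ and $z_t=1$. So the threshold rises only from below $1$, by at most $m(1-\alpha+\rho)$, and falls only from $0$ or above, by at most $m(\alpha+\rho)$. Up to time $T+1$ it therefore cannot leave the interval $[-m(\alpha+\rho),\,1+m(1-\alpha+\rho)]$, which has length $1+(1+2\rho)m$. Summation by parts gives
\begin{equation}\label{eq:path}
\Big|\sum_{t=1}^T(z_t-\alpha)\Big|
=\Big|\sum_{t=1}^T\frac{\hat\tau_{t+1}-\hat\tau_t}{\eta_t}\Big|
=\Big|\sum_{t=1}^T(\eta_t^{-1}-\eta_{t-1}^{-1})(\hat\tau_{T+1}-\hat\tau_t)\Big|\le B_T .
\end{equation}
For a constant rate, the last sum is $(\hat\tau_{T+1}-\hat\tau_1)/\eta$, and we use $\hat\tau_1\in[0,1]$.

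\emph{Step 2: the conditional mean of $z_t$ is the true error.}
Both $\C_t$ and $Y_t$ are $\Hc_t$-measurable, so \eqref{eq:noise} gives
\begin{equation}\label{eq:mean}
\E[z_t\mid\Hc_t]=(1+\rho)\big((1-\epsilon)e_t+\epsilon q_t\big)-\rho q_t=e_t .
\end{equation}
By the tower rule, $\EmErr$, $\CondErr$ and $\ExErr$ thus all have the form $|\frac1T\sum_t\E[z_t\mid\Gc_t]-\alpha|$, where $\Gc_t$ is $\Hc_t$, $\F_t$ and the trivial $\sigma$-field, respectively. In the first two cases $z_t$ is $\Gc_{t+1}$-measurable, and the claim follows from \eqref{eq:path} and Lemma~\ref{lem:azuma} with $\ell=1+2\rho$. In the third case, take expectations in \eqref{eq:path}.
\end{proof}

\paragraph{Interpretation.}
All three errors are $\mathcal{O}(T^{-1/2})$ whenever $B_T=\mathcal{O}(\sqrt T)$, for example when $\eta_t$ is constant or proportional to $t^{-1/2}$. The saving over \cite{xi} comes from \eqref{eq:mean}. In our notation, that paper splits
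\[
z_t-e_t=\big(z_t-\E[e_t\mid\F_t]\big)-\big(e_t-\E[e_t\mid\F_t]\big)
\]
and concentrates the two brackets separately (Lemmas F.5 and F.3 there). Both brackets contain the sampling fluctuation of $(X_t,Y_t)$. It cancels in their difference, which is already a martingale increment. Identity \eqref{eq:mean} also takes the place of the calculations with score distributions (Lemma F.1 and Proposition 4.1 there). The bounds on gradients and thresholds (Lemmas F.2, E.4 and F.4 there) can be read off the formula for $z_t$.

\begin{remark}
Remark 4.4 of \cite{xi} notes that the bound obtained there stays of order $T^{-1/2}$ even without noise. The splitting above is the cause. For $\epsilon=0$ we have $z_t=e_t$, and \eqref{eq:path} gives $\EmErr(T)\le B_T/T$. In general, $\operatorname{Var}(z_t\mid\Hc_t)\le(1+\rho)^2\,\E[(\tilde e_t-e_t)^2\mid\Hc_t]\le(1+\rho)^2\epsilon$. Since the increments $z_t-e_t$ are orthogonal, \eqref{eq:path} yields
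\[
\E[\EmErr(T)]\le\frac{1}{1-\epsilon}\sqrt{\frac{\epsilon}{T}}+\frac{B_T}{T}.
\]
\end{remark}

\subsection{Convergence with constant learning rate}

It remains to check that Proposition~\ref{prop:main} contains the bounds of \cite{xi}. We keep its hypotheses and write
\[
a_{\rm em}=\frac{2-\epsilon}{1-\epsilon}\sqrt{2\log(4/\delta)},\qquad
a_{\rm ex}=\sqrt{\frac{\log(2/\delta)}{1-\epsilon}},\qquad
a_{\rm cond}=\frac{\sqrt{2\log(2/\delta)}}{1-\epsilon}.
\]
The first two are the leading constants printed in \cite{xi}. The third is what its proofs for the expected error derive (Appendices E.3 and E.5 there), before it is replaced by $a_{\rm ex}$ in the last line.

\begin{proposition}\label{prop:constant}
Let $\eta_t\equiv\eta$ and $b=\eta^{-1}-\alpha+\rho$. Then:
\begin{enumerate}
\item[(1)] for all $T\ge1$, $\EmErr(T)\le a_{\rm em}/\sqrt T+b/T$ with probability at least $1-\delta$;
\item[(2)] for $T\ge6$, $\ExErr(T)\le a_{\rm ex}/\sqrt T+b/T$;
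\item[(3)] for $T\ge12$, $\CondErr(T)\le a_{\rm cond}/\sqrt T+b/T$ with probability at least $1-\delta$.
\end{enumerate}
With $B_T$ in place of $b$, parts (2) and (3) hold for all $T\ge1$.
\end{proposition}

\paragraph{Interpretation.}
The proof, in Appendix~\ref{app:constant}, absorbs the difference $B_T-b<2$ into the leading term. Part (1) is Proposition 4.3 of \cite{xi}. Part (2) is Proposition 4.2 there, which is false as printed for each $T\le5$ (Appendix~\ref{app:small}); the threshold bound in Lemma E.4 of \cite{xi} yields $B_T$ rather than $b$. Part (3) is the conditional reading of that proposition, for which $a_{\rm ex}$ is too small in general (Appendix~\ref{app:lower}).

\subsection{Convergence with dynamic learning rate}

The dynamic bounds of \cite{xi} involve a maximum over $1\le t\le T-1$, so we take $T\ge2$. (For $T=1$ the empirical bound is trivial, since $a_{\rm em}>1$.)

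\begin{proposition}\label{prop:dynamic}
Let $T\ge2$ and $b_T=\big(1+\frac{1+\epsilon}{1-\epsilon}\max_{t\le T-1}\eta_t\big)\sum_{t=1}^T|\eta_t^{-1}-\eta_{t-1}^{-1}|$. Then:
\begin{enumerate}
\item[(1)] $\EmErr(T)\le a_{\rm em}/\sqrt T+b_T/T$ with probability at least $1-\delta$;
\item[(2)] $\ExErr(T)\le b_T/T$;
\item[(3)] $\CondErr(T)\le a_{\rm cond}/\sqrt T+b_T/T$ with probability at least $1-\delta$. If $\epsilon\le\sqrt5-2$, then $a_{\rm cond}$ may be replaced by $a_{\rm ex}$.
\end{enumerate}
\end{proposition}

\paragraph{Interpretation.}
The proof is in Appendix~\ref{app:dynamic}. Part (1) is Proposition 4.6 of \cite{xi}. Part (2) is Proposition 4.5 there with the $T^{-1/2}$ term removed, and part (3) is its conditional reading.

\section{Conclusion}

We have given a short proof of the coverage theorem for the robust pinball loss. The robust update is the ordinary online conformal update applied to a corrected error $z_t$. The average of $z_t$ is close to $\alpha$ by telescoping, and close to the true error rate because $\E[z_t\mid\Hc_t]=e_t$. These two facts give the empirical and expected guarantees together, for constant and dynamic learning rates.

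\paragraph{Limitation.}
As in \cite{xi}, the noise law must be known. We do not treat the other results of that paper, on the uncorrected update, regret and convergence of the threshold. For $\CondErr$, the printed leading constant $a_{\rm ex}$ is valid when $\epsilon\le\sqrt5-2$ and invalid when $\epsilon>15/16$. We do not determine where the change occurs.

\begin{thebibliography}{99}

\bibitem{gibbs} I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. In \emph{NeurIPS}, 2021.

\bibitem{feldman} S.~Feldman, L.~Ringel, S.~Bates, and Y.~Romano. Achieving risk control in online learning settings. arXiv:2205.09095, 2022.

\bibitem{abb} A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Online conformal prediction with decaying step sizes. In \emph{ICML}, 2024. arXiv:2402.01139.

\bibitem{einbinder} B.-S. Einbinder, S.~Feldman, S.~Bates, A.~N. Angelopoulos, A.~Gendler, and Y.~Romano. Label noise robustness of conformal prediction. \emph{Journal of Machine Learning Research}, 25, 2024.

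\bibitem{xi} H.~Xi, K.~Liu, H.~Zeng, W.~Sun, and H.~Wei. Exploring the noise robustness of online conformal prediction. arXiv:2501.18363, 2025.

\bibitem{natarajan} N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy labels. In \emph{NeurIPS}, 2013.

\bibitem{patrini} G.~Patrini, A.~Rozza, A.~K. Menon, R.~Nock, and L.~Qu. Making deep neural networks robust to label noise: a loss correction approach. In \emph{CVPR}, 2017.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{azuma} K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem{zhao} M.~Zhao, R.~Simmons, H.~Admoni, A.~Ramdas, and A.~Bajcsy. Conformalized interactive imitation learning: handling expert shift and intermittent feedback. arXiv:2410.08852, 2024.

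\bibitem{mirror} B.~Wang, M.~Zecchin, and O.~Simeone. Mirror online conformal prediction with intermittent feedback. arXiv:2503.10345, 2025.

\bibitem{sesia} M.~Sesia, Y.~X.~R. Wang, and X.~Tong. Adaptive conformal classification with noisy labels. arXiv:2309.05092, 2023.

\bibitem{penso} C.~Penso, B.~Mahpud, J.~Goldberger, and O.~Sheffet. Privacy-preserving conformal prediction under local differential privacy. \emph{Proceedings of Machine Learning Research}, 266:96--112, 2025.

\bibitem{corrupted} B.~Wang, M.~Zecchin, and O.~Simeone. Online conformal prediction with corrupted feedback. arXiv:2605.20515, 2026.

\end{thebibliography}

\appendix

\section{Related work}

\textbf{Online conformal prediction.}
Bounding the threshold and then telescoping is the argument of Gibbs and Cand\`es \cite{gibbs}. Feldman et al.\ \cite{feldman} extend it to any bounded loss that lies below the target on the full set and above it on the empty set, and $z_t$ is such a loss. The summation by parts for arbitrary learning rates is due to Angelopoulos, Barber and Bates \cite{abb}. Step 1 of our proof is this argument. For intermittent feedback, \cite{zhao,mirror} obtain expected coverage by taking expectations in the telescoped sum of unbiased updates, as we do for $\ExErr$.

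\medskip\noindent
\textbf{Noise-robust conformal prediction.}
The algorithm and the theorem studied here belong to Xi et al.\ \cite{xi}. The variable $z_t$ is the unbiased, or backward, loss correction of \cite{natarajan,patrini} applied to mis-coverage, and \eqref{eq:mean} is the defining property of that correction. Related inversions of the noise appear in offline calibration \cite{sesia,penso}. The closest later work we know is by Wang, Zecchin and Simeone \cite{corrupted}, who study different algorithms for a model in which the feedback bit is flipped. Their Theorem 2 also compares observed and true errors directly, bounding the coverage error by a telescoping term plus the net number of flips. They add a filter that makes the feedback exact on empty and full sets, a property that $z_t$ has automatically.

\section{Additional results}\label{app:additional}

Nothing in this section is used in the proofs of Propositions~\ref{prop:main}, \ref{prop:constant} and \ref{prop:dynamic}.

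\subsection{Why are short horizons excluded?}\label{app:small}

Take $\alpha=\delta=0.99$, $\epsilon=0.01$, $\eta=100$ and $\hat\tau_1=1$, with any data. The first five thresholds are $1,-98,-97,-96,-95$, so the first set is full and the next four are empty. For $T\le5$ we get
\[
T\cdot\ExErr(T)=T\cdot\CondErr(T)=1-0.01\,T\ge0.95 .
\]
On the other hand, $a_{\rm ex}\sqrt T+b<1.89-0.96=0.93$. Hence Proposition 4.2 of \cite{xi} fails for every $T\le5$ under either reading, and the condition $T\ge6$ in Proposition~\ref{prop:constant}(2) is sharp.

\subsection{The leading constant of the conditional error}\label{app:lower}

\begin{proposition}\label{prop:lower}
For each $\epsilon\in(0,1)$ there is an instance with i.i.d.\ data and a constant learning rate that has the following property. Suppose $A,c>0$ are such that, for all large $T$ and all $\delta\in(0,1)$,
\[
\P\Big\{\CondErr(T)\le A\sqrt{\log(2/\delta)/T}+c/T\Big\}\ge1-\delta .
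\]
Then $A\ge\frac1{4(1-\epsilon)}$.
\end{proposition}

The proof is in Appendix~\ref{app:lowerproof}. The constant $a_{\rm ex}$ corresponds to $A=(1-\epsilon)^{-1/2}$. Thus Propositions 4.2 and 4.5 of \cite{xi}, read conditionally, fail for $\epsilon>15/16$. Proposition~\ref{prop:main} has $A=\frac{1+\epsilon}{\sqrt2(1-\epsilon)}$, which is within a factor $4\sqrt2$ of the best possible for every $\epsilon$.

\subsection{Non-uniform noise}

Suppose that $\P\{\tilde Y_t=y\mid\Hc_t\}=Q_{Y_t,y}$ for a known invertible stochastic matrix $Q$. Use the update $\hat\tau_{t+1}=\hat\tau_t+\eta_t(z_t-\alpha)$ with the backward correction \cite{patrini}
\[
z_t=\sum_{y\notin\C_t}(Q^{-1})_{\tilde Y_t,y},
\qquad\text{and set}\qquad
\rho=\max_{i}\sum_{y}\max\{-(Q^{-1})_{i,y},0\}.
\]
The rows of $Q^{-1}$ sum to one. Hence $z_t\in[-\rho,1+\rho]$, with $z_t=0$ on the full set and $z_t=1$ on the empty set. Also $\E[z_t\mid\Hc_t]=\sum_{y\notin\C_t}(QQ^{-1})_{Y_t,y}=e_t$. The proof of Proposition~\ref{prop:main} uses nothing else about $z_t$, so its conclusion holds with this $\rho$.

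\section{Omitted proofs}

The leading term in Proposition~\ref{prop:main} is $a/\sqrt T$, where $a=(\frac12+\rho)\sqrt{2\log(2/\delta)}$. Since $a_{\rm em}=(2+\rho)\sqrt{2\log(4/\delta)}$ and $a_{\rm cond}=(1+\rho)\sqrt{2\log(2/\delta)}$, we have
\begin{equation}\label{eq:slack}
a_{\rm em}-a\ge\tfrac32\sqrt{2\log4}>2,\qquad
a_{\rm ex}\ge\sqrt{\log2}>\frac2{\sqrt6},\qquad
a_{\rm cond}-a\ge\sqrt{\tfrac12\log2}>\frac2{\sqrt{12}} .
\end{equation}

\subsection{Proof for Proposition~\ref{prop:constant}}\label{app:constant}

\begin{proof}
With $B_T$ in place of $b$, all three bounds follow from Proposition~\ref{prop:main} for every $T$. The room left in their leading terms is $(a_{\rm em}-a)/\sqrt T$, $a_{\rm ex}/\sqrt T$ and $(a_{\rm cond}-a)/\sqrt T$, respectively. By \eqref{eq:slack}, each exceeds $2/T$ in the stated range of $T$. This suffices because $B_T-b=\max\{2\alpha,1\}<2$.
\end{proof}

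\subsection{Proof for Proposition~\ref{prop:dynamic}}\label{app:dynamic}

\begin{proof}
The sets $\C_1,\dots,\C_T$ do not depend on $\eta_T$, so we may apply Proposition~\ref{prop:main} with $\eta_T$ replaced by $\eta_{T-1}$. The maximum in $B_T$ then runs over $t\le T-1$ and the last term of the sum vanishes, so the resulting $B_T$ is at most the original $b_T$. This also holds if the new schedule is constant, since the first expression for $B_T$ is then smaller than the second. Parts (1)--(3) now follow from $a\le a_{\rm em}$ and $a\le a_{\rm cond}$. Finally, $a\le a_{\rm ex}$ exactly when $(1+\epsilon)^2\le2(1-\epsilon)$, that is, when $\epsilon\le\sqrt5-2$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:lower}}\label{app:lowerproof}

\begin{proof}
Let $K=2$, $\Sc(\cdot,1)=0$ and $\Sc(\cdot,2)=1$, with i.i.d.\ uniform clean labels. Put $h=\frac1{2(1-\epsilon)}\ge\frac12$, and take $\alpha=\hat\tau_1=\frac12$ and $\eta=\frac1{4h^2}$. Then $u_t=(\hat\tau_t-\frac12)/\eta$ satisfies $u_1=0$ and $u_{t+1}=u_t+z_t-\frac12$.

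Call round $t$ \emph{interior} if $0\le\hat\tau_t<1$, and let $N$ be the number of interior rounds up to $T$. In an interior round $\C_t=\{1\}$, and given $\F_t$ the step $z_t-\frac12$ is $\pm h$ with equal probabilities. So $u_t^2$ grows by $h^2$ in conditional mean. In any other round $|u_t|\ge2h^2$ and $u_t$ moves by $\frac12$ towards zero, so $u_t^2$ changes by $\frac14-|u_t|\le-h^2$. Therefore $0\le\E[u_{T+1}^2]\le h^2(2\E[N]-T)$, which gives $\E[N]\ge T/2$.

The martingale $M_T=\sum_{t\le T}(z_t-\E[z_t\mid\F_t])$ has increments $\pm h$ in interior rounds and $0$ otherwise. Hence
\[
\E[M_T^2]=h^2\,\E[N]\ge h^2T/2 .
\]
By \eqref{eq:path} and \eqref{eq:mean}, $|M_T|\le T\cdot\CondErr(T)+B$, where $B=B_T$ does not depend on $T$. For large $T$, the hypothesis implies that $R=(|M_T|-B-c)_+^2/(A^2T)$ satisfies $\P\{R>r\}\le2e^{-r}$ for all $r>0$. So $\E[R]\le2$, and
\[
h\sqrt{T/2}\le\big(\E[M_T^2]\big)^{1/2}\le B+c+A\sqrt{2T}.
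\]
Dividing by $\sqrt{2T}$ and letting $T\to\infty$ gives $A\ge h/2$.
\end{proof}

\section{Helpful lemma}\label{app:lemma}

For completeness we recall the textbook proof of the Azuma--Hoeffding inequality.

\begin{proof}[Proof of Lemma~\ref{lem:azuma}]
Let $d_t=z_t-\E[z_t\mid\Gc_t]$ and $\psi_t(\lambda)=\log\E[\exp(\lambda d_t)\mid\Gc_t]$. Then $\psi_t(0)=\psi_t'(0)=0$. Also $\psi_t''(\lambda)\le\ell^2/4$, since it is the variance of a tilted law supported on an interval of length $\ell$. Thus $\psi_t(\lambda)\le\lambda^2\ell^2/8$, and successive conditioning gives $\E[\exp(\lambda\sum_{t\le T}d_t)]\le\exp(T\lambda^2\ell^2/8)$. Markov's inequality with $\lambda=\pm4r/\ell^2$ yields $\P\{|\frac1T\sum_{t\le T}d_t|>r\}\le2\exp(-2Tr^2/\ell^2)$. Take $r=\ell\sqrt{\log(2/\delta)/(2T)}$.
\end{proof}

\end{document}
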